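# What the Best User Is Worth in Entangled Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the entangled Gaussians model of Chierichetti, Dasgupta, Kumar, and Lattanzi, $n$ users with different variances rate $m$ items. Their bound for $m=\Omega(\log n)$ equals the known-variance loss with the best user left out. We determine how far this bound can be improved, in expected loss, when every user rates every item and $n,m\ge3$. If the variances are known but their assignment to the users is not, we find the optimal loss for every list of variances, up to an absolute constant. It can be polynomially smaller than the earlier bound. If the variances are unknown, the best competitive ratio against this optimum is $\Theta(1+\sqrt{(\log n)/m})$ when the standard deviations are within a factor $n^{b}$ of each other, for fixed $b\ge1$. It is $\Theta(\sqrt{\log n})$ when they are unrestricted.

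## 1 Introduction

Suppose that $n$ users rate the same $m$ items, and that one of them may be far more accurate than all the others combined. If we knew who it was, we would copy that user's ratings. Without this knowledge, how much of that accuracy can we obtain? And what do we lose by trying, if no such user exists?

Chierichetti, Dasgupta, Kumar, and Lattanzi [4] introduced a model in which these questions are precise. Item $i$ has quality $\mu_i$, and user $j$ reports one sample of $N(\mu_i,\sigma_j^2)$. Number the users so that $\sigma_1\le\dots\le\sigma_n$, and let
$$P=\Big(\sum_{j\ge1}\sigma_j^{-2}\Big)^{-1/2},\qquad Q=\Big(\sum_{j\ge2}\sigma_j^{-2}\Big)^{-1/2}.$$
If each user's variance is known, the optimal expected loss per item is $\Theta(P)$. For unknown variances of polynomially bounded ratio and $m=\Omega(\log n)$, Theorem 5.2 of [4] states a loss of $O(Q)$. The two quantities are far apart exactly in the situation above. For a single item, [4] also considers an intermediate setting, in which the list of variances is known but its assignment is not.

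Later work has mostly treated a single item [5, 7, 13, 15] or more general multivariate noise [8, 15]. Compton and Valiant [5] showed that two items already give error $\tilde O(Q)$ with probability $1-o(1)$. For one item, Han, Shetty, and Shkrob [10] match a two-point benchmark for a known variance distribution, up to a polylogarithmic factor in the sample size. To our knowledge, no published guarantee falls below $Q$. There are three obstacles.

(i) The gain comes from one user, so a comparison that allows slack in the number of users cannot detect it.

(ii) The expected loss is determined by mistakes whose probability can be exponentially small in $m$. A constant-factor bound needs both the exact exponent and the correct prefactor.

(iii) Weights estimated from the ratings are correlated with the noise in those ratings.

**Main results.** All our results concern expected loss, a complete rating matrix, and $n,m\ge3$. Let $\mathrm{OPT}(\sigma)$ be the optimal loss when the list $\sigma$ is known but its assignment is not. We show that for every list, with absolute constants,
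$$\mathrm{OPT}(\sigma)=\Theta\Big(P+Q\sum_{j\ge2}\Pr\Big[t_m>\tfrac12\sqrt{m(\sigma_j^2/Q^2-1)}\Big]\Big),\tag{1.1}$$
where $t_m$ has Student's distribution with $m$ degrees of freedom (Theorems 4.1 and 4.2). For fixed $m$ the sum has order $\sum_{j\ge2}(Q/\sigma_j)^m$. For example, three items and $\sigma=(1/n,1,\dots,1)$ give loss $\Theta(1/n)$, whereas $Q\approx n^{-1/2}$.

We then show that the intermediate setting is strictly easier than that of unknown variances. On lists with $\sigma_n/\sigma_1\le R$, where $n\le R\le\infty$, the best competitive ratio of a single algorithm against $\mathrm{OPT}$ is
$$\Theta\Big(1+\sqrt{\min\{\log n,\ (\log R)/m\}}\Big)$$
(Theorem 5.1). For polynomial $R\ge n$, the condition $m=\Omega(\log n)$ of [4] is therefore necessary and sufficient for optimality, up to a constant, on every list. Our algorithms use polynomially many real operations.

The lower bound also limits improvements on individual lists. An algorithm with loss at most $TQ$ on all lists, $T\ge1$, has loss at least $Qe^{-O(mT^2)}$ on *every* list (Corollary 5.1). Finally, we give an example on which the particular estimator proposed for Theorem 5.2 of [4] misses its stated bound (Lemma 3.2). The bound itself is correct, and follows from our Lemma 5.1.

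Several ingredients are classical. Products of distances and reweighting by residuals go back to Neyman and Scott [14]. Our pairwise comparisons use Graybill–Deal weights [9], analyzed with a Kantorovich-type bound as in Tukey [16]. Gradually shrinking a scale parameter is the graduated non-convexity of [1]. Confining one estimator to a region found by another follows [4, 15]. Lemma 5.2 is a superefficiency argument in the manner of Lepskii [12] and Brown and Low [3]; see [11] for an obstruction to adaptation in expectation in another Gaussian model.

## 2 Preliminaries

Throughout, $n,m\ge3$. The letters $c,C$ denote positive absolute constants that may change from line to line. For $x\in\mathbb R^m$, let $\|x\|$ be the Euclidean norm, $|x|=\|x\|/\sqrt m$, and $|x|_1=\|x\|_1/m$. Then $|x|_1\le|x|$, and $E|x|_1\ge E|x|/2$ if the law of $x$ is rotation invariant.

The ratings of user $j$ form a vector $x_j\sim N(\mu,\sigma_j^2I_m)$, where $\sigma_j>0$. These vectors are independent and are presented in an unknown order. For an algorithm $\mathcal A$ with output $\hat\mu$, let $\mathrm{Loss}(\mathcal A,\sigma)$ be the supremum of $E|\hat\mu-\mu|_1$ over $\mu$ and the order. Let $\mathrm{OPT}(\sigma)=\inf_{\mathcal A}\mathrm{Loss}(\mathcal A,\sigma)$. Our algorithms commute with translations, so we take $\mu=0$ when analyzing them and write $r_j=|x_j|$.

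For independent $Z\sim N(0,1)$ and $\chi^2_m$, define $p(a)=\Pr[Z>\sqrt{a\chi_m^2}]$. For $j\ge2$, put
$$N_j=\sigma_j^2/Q^2,\qquad a_j=(N_j-1)/4,\qquad p_j=p(a_j),$$
and let
$$\epsilon=\sigma_1/Q,\qquad H=\sum_{j\ge2}p_j,\qquad S=\sum_{j\ge2}N_j^{-m/2}.$$
Thus (1.1) reads $\mathrm{OPT}=\Theta(P+QH)$. Note that $P=\Theta(\min(\sigma_1,Q))$, that $\sum_{j\ge2}1/N_j=1$, and that $N_2<n$. Since $m/2-1\ge m/6$, for every $N\ge1$ we have
$$\sum_{j:N_j\ge N}N_j^{-m/2}\le N^{-m/6}.\tag{2.1}$$

We use the following standard facts about $g\sim N(0,I_m)$. The density of $|g|$ is at most $C^mr^{m-1}e^{-mr^2/2}$, so $E|g|^s\le C^m$ for $-4m/5\le s\le4m$. Each fixed positive moment of $|g|$ is bounded uniformly in $m$, and $E|g|^{-2}\le3$. For $|t|\le m/4$ we have $Ee^{t(|g|^2-1)}\le e^{2t^2/m}$. Multiplying the volume of a ball by the largest density on it gives
$$\Pr[|sg-\theta|\le r]\le\begin{cases}(Cr/s)^m&\text{always},\\ (Cr/\max(s,|\theta|))^m&\text{if }r\le|\theta|/2.\end{cases}\tag{2.2}$$
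If $u$ is uniform on the Euclidean unit sphere and $\|e\|=1$, then
$$E\exp(t\langle u,e\rangle)\le \exp(t^2/2m),\qquad E\exp(t\langle u,e\rangle^2)\le(1-2t/m)^{-1/2},\tag{2.3}$$
the latter for $0\le t<m/2$.

**LEMMA 2.1.** *Let $a\ge0$, $\beta=a/(1+a)$, and $y\ge1$.*

*(a) $N_j^{-m/2}/4\le p_j\le(4/(N_j+3))^{m/2}$. Hence $S/4\le H\le4$.*

*(b) $p(a/y)\le y^{(\beta m+1)/2}p(a)$.*

*(c) If $y\le2$, then $p(a/y)\le p(a)+(\ln y)/(1+a)$.*

*Proof.* Craig's formula [6] states that $\Pr[Z>x]=\frac1\pi\int_0^\infty e^{-x^2(1+z^2)/2}\frac{dz}{1+z^2}$ for $x\ge0$. Therefore
$$p(a)=\frac1\pi\int_0^\infty\frac{(1+a+az^2)^{-m/2}}{1+z^2}\,dz=(1+a)^{-m/2}I(\beta),$$
where $I(\beta)=\frac1\pi\int_0^\infty(1+\beta z^2)^{-m/2}\frac{dz}{1+z^2}$.

The upper bound in (a) is immediate, and it implies $p_j\le4/N_j$. The range $z\le1$ gives $p(a)\ge(1+2a)^{-m/2}/4$, which proves the lower bound.

For (b), the weighted AM–GM inequality gives $1+a/y\ge(1+a)y^{-\beta}$. Also $a/(y+a)\ge\beta/y$, and rescaling $z$ gives $I(\beta/y)\le\sqrt y\,I(\beta)$.

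For (c), the derivative of $(1+x)^{-m/2}$ with respect to $\ln x$ has absolute value at most $1/(1+x)$, by Bernoulli's inequality. Apply this under the first integral, where $x\ge a/2$. ■

## 3 Warm-up cases

We first study how to choose between two candidates for the best user. The natural rule is to let the remaining users decide.

**DEFINITION 1. (DUEL)** *Given two users $j,l$ and positive weights $w_k$ for the other $n-2$ users, $j$ defeats $l$ if the weighted mean of the other vectors is closer to $x_j$ than to $x_l$.*

For a duel between $1$ and $j$, put $D_j=x_j-x_1$ and $Q_j^{-2}=\sum_{k\ne1,j}\sigma_k^{-2}$, so that $a_j=\sigma_j^2/(4Q_j^2)$. The *inefficiency* of the weights is
$$v=Q_j^{-2}\,\frac{\sum_k w_k^2\sigma_k^2}{(\sum_k w_k)^2}\ge1.$$
It equals $1$ for the true weights $w_k=\sigma_k^{-2}$.

**LEMMA 3.1.** *Suppose the weights depend on the data only through the distances of the $x_k$ from the line through $x_1$ and $x_j$. Then the weights, $D_j$, and a variable $Z\sim N(0,1)$ are independent, and $j$ defeats $1$ exactly when*
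$$Z>\sqrt{\tilde a\chi^2},\qquad\text{where }\chi^2=\|D_j\|^2/(\sigma_1^2+\sigma_j^2).$$
*Here $\tilde a$ is determined by the weights and $\sigma$, and $\tilde a\le a_j/v$. If $\epsilon\le1/2$, then also $\tilde a\ge e^{-5\epsilon^2}a_j/v$.*

*Proof.* The point $\zeta=(\sigma_j^2x_1+\sigma_1^2x_j)/(\sigma_1^2+\sigma_j^2)$ lies on the line and is independent of $D_j$. Its law is $N(\mu,s^2I)$ with $s\le\sigma_1$. The midpoint of $x_1$ and $x_j$ is $\zeta+\kappa D_j/2$, where $\kappa=(\sigma_j^2-\sigma_1^2)/(\sigma_j^2+\sigma_1^2)$.

Condition on $D_j$. The weights depend only on the lengths of the components of $x_k-\zeta$ orthogonal to $D_j$. These lengths have a law that does not depend on $D_j$, and they are independent of the parallel components. Given the weights, the parallel component of the weighted mean minus $\zeta$ is thus $N(0,vQ_j^2+s^2)$. User $j$ wins when it exceeds $\kappa\|D_j\|/2$. Hence
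$$\tilde a=\frac{(\sigma_j^2-\sigma_1^2)^2}{4(\sigma_1^2+\sigma_j^2)(vQ_j^2+s^2)}.$$
Since $\sigma_j,Q_j\ge Q$, the ratio of $\tilde a$ to $a_j/v$ lies between $(1-\epsilon^2)^2/(1+\epsilon^2)^2$ and $1$. ■

So $p_j$ is the probability that user $j$ defeats a perfect user under the true weights.

Measuring distances from the line is what makes the weights independent of the relevant noise. The second case shows what can happen without such independence. The estimator of [4, Section 5.1] is the mean with weights $\hat\sigma_j^{-2}$, where $\hat\sigma_j=\min_{k\ne j}|x_j-x_k|$.

**LEMMA 3.2.** *If $m\ge C\ln n$ and $\sigma=(1/2,1,\dots,1)$, this estimator has loss at least $c/m-C/n$.*

*Proof.* With probability at least $1-n^{-4}$, every $|x_j-x_k|^2$ is within ten percent of its mean. On this event, all $\hat\sigma_j\ge1$, and $\hat\sigma_j=|x_j-x_1|$ for $j\ge2$. It follows that $|\hat\mu|_1\ge(|G|_1-|x_1|_1)/n$, where $G=\sum_{j\ge2}x_j/|x_j-x_1|^2$.

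For $Y\sim N(\theta,I_m)$, one has $E[Yf(\|Y\|^2)]=\theta\,Ef(X)$, where $X$ is noncentral $\chi^2_{m+2}$ with mean $m+2+\|\theta\|^2$ [2]. Take $Y=x_1-x_j$ and $\theta=x_1$. Gaussian integration by parts gives
$$E[G\mid x_1]=2m(n-1)E[Y/\|Y\|^4\mid x_1]=2m(n-1)\,x_1\,E[X^{-2}\mid x_1].$$
By Jensen's inequality, $E|G|_1\ge cn/m$. The exceptional event contributes $O(1/n)$ to $E|G|_1$, because $E|G|^2=O(n^2)$. ■

For logarithmic $m$ this loss is $\Omega(1/\log n)$, although $Q\approx n^{-1/2}$.

## 4 Known variances, unknown assignment

In this section we prove (1.1).

### 4.1 Algorithms

We combine two procedures, neither of which needs the variances. The first selects one user, and the second finds a consensus of many users. Let $B$ be a large absolute constant, fixed in Lemma 4.5.

**DEFINITION 2. (BEST RATER ALGORITHM)** *Let $\delta_j=\min_{k\ne j}|x_k-x_j|$ and*
$$F(j)=\ln\delta_j+\frac1{24}\sum_{k\ne j}\ln|x_k-x_j|.$$
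*Shortlist the users with $F(j)\le\min_kF(k)+B$. Hold a duel between every two shortlisted users, weighting each of the other $n-2$ users by the inverse squared distance of its vector from the line through the pair. If one shortlisted user wins all its duels, output its vector. Otherwise output the vector of a minimizer of $F$. Call the output $\hat x$.*

The shortlist removes distant competitors, and its analysis can afford factors $C^m$. The duels then settle the close cases with the right probability. We start with the effect of one user on the scores.

**LEMMA 4.1.** *If $g\sim N(0,I_m)$ and $|\theta|=r$, then*
$$E\Big(\frac{|g|}{|g-\theta|}\Big)^{m/6}\le(1+r^2)^{-c_1m},\qquad E\Big(\frac{|g-\theta|}{|g|}\Big)^{m/6}\le(1+r^2)^{C_1m},$$
*for absolute constants $c_1,C_1>0$.*

*Proof.* Let $s=m/6$ and $M(t)=E\|u-te\|^{-s}$, with $u,e$ as in (2.3). The Laplacian of $\|x\|^{-s}$ is $-s(m-2-s)\|x\|^{-s-2}$, and $m-2-s\ge m/6$ because $m\ge3$. For $t<1$ we have $\|u-te\|\le2$, so
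$$(t^{m-1}M')'\le-\frac{m^2}{144}\,t^{m-1}M.$$
Thus $M$ decreases, and integration gives $M'(t)\le-mtM(t)/144$. Hence $M(t)\le \exp(-mt^2/288)$ for $t<1$. For $t>1$, use $M(t)=t^{-s}M(1/t)$ and $\ln(1+t^2)\le\ln t^2+t^{-2}$. In both ranges $M(t)\le(1+t^2)^{-\gamma m}$, with $\gamma=1/288$.

Put $U=|g|^2$ and $\beta=r^2/(1+r^2)$. Since $1+r^2/U\ge(1+r^2)U^{-\beta}$ and $U\le \exp(U-1)$, the first expectation is at most
$$(1+r^2)^{-\gamma m}EU^{\beta\gamma m}\le(1+r^2)^{-\gamma m}\exp(2\beta^2\gamma^2m).$$
As $\beta^2\le\ln(1+r^2)$, the first claim follows.

For the second, $\|u-te\|^s\le(1+t^2)^{s/2}\exp(-st\langle u,e\rangle/(1+t^2))$. By (2.3), its mean is at most $(1+t^2)^{m/3}$. Minkowski's inequality and $EU^{-m/3}\le C^m$ give $E(1+r^2/U)^{m/3}\le(1+Cr^2)^{m/3}$, which suffices. ■

**LEMMA 4.2.** *There is a function $r_*$ of $x_1$, with $r_*\ge2r_1$ and $Er_*^2\le C\sigma_1^2$, such that for every $f\ge0$,*
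$$\sum_{j\ge2}E\big[f(r_j)e^{m(F(1)-F(j))/2};\,r_j\ge r_*\big]\le C^mS\int_0^\infty f(r)\min\Big(\frac rQ,\frac Qr\Big)^{m/2}\frac{dr}r.$$

*Proof.* Let $\Psi(r)=\sum_{k\ge2}\ln(1+r^2/\sigma_k^2)$, and let $\Psi_j$ omit the term $k=j$. With $L=\max(4,2C_1/c_1)$, define $r_*$ by
$$1+r_*^2/\sigma_2^2=(1+r_1^2/\sigma_2^2)^L.$$
Then $Lr_1^2\le r_*^2\le Lr_1^2(1+r_1^2/\sigma_1^2)^L$, which gives the two properties of $r_*$. By convexity, $(1+r_1^2z)^L\le1+r_*^2z$ for $0\le z\le\sigma_2^{-2}$. So $r_j\ge r_*$ implies $\Psi_j(r_j)\ge L\Psi_j(r_1)$.

Condition on $x_1$ and $x_j$, with $r_j\ge r_*$. We have
$$e^{m(F(1)-F(j))/2}=\delta_1^{m/2}\cdot\delta_j^{-m/2}\cdot\prod_{k\ne1,j}\Big(\frac{|x_k-x_1|}{|x_k|}\Big)^{m/48}\cdot\prod_{k\ne1,j}\Big(\frac{|x_k|}{|x_k-x_j|}\Big)^{m/48}.$$
Apply Hölder's inequality with exponents $8,8/5,8,8$. By Lemma 4.1, the two products together contribute at most $e^{-cm\Psi_j(r_j)}$.

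The first factor contributes at most $(2r_j)^{m/2}$. For $j\ge3$ it also contributes at most $C^m(r_1+\sigma_2)^{m/2}$, since $\delta_1\le r_1+r_2$.

For the second factor, note that $|x_1-x_j|\ge r_j/2$ and that $\min(1,z)^m\le2\ln(1+z^2)$. So (2.2) gives $\Pr[\delta_j\le t]\le2\Psi_j(r_j)(Ct/r_j)^m$ for $t<r_j/2$. Integrating,
$$E\delta_j^{-4m/5}\le C^mr_j^{-4m/5}(1+\Psi_j(r_j)).$$

Multiply these bounds, absorb $1+\Psi_j$ into the exponential, and average over $x_1$. The result is at most $C^me^{-cm\Psi_j(r_j)}$, with an additional factor $\min(1,\sigma_2/r_j)^{m/2}$ when $j\ge3$. We may assume $c\le1/2$.

The density of $r_j$ is at most $C^mr^{-1}\min(1,r/\sigma_j)^m(1+r^2/\sigma_j^2)^{-m}$. Its last factor supplies the missing term of $\Psi$, and for $j=2$ it also supplies the additional factor. The sum in the lemma is therefore at most
$$C^m\int_0^\infty f(r)\,\min(1,\sigma_2/r)^{m/2}\Big[e^{-cm\Psi(r)}\sum_{j\ge2}\min(1,r/\sigma_j)^m\Big]\frac{dr}r.$$

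If $r\le\sigma_2$, then $\Psi(r)\ge r^2/(2Q^2)$ and the inner sum is $S(r/Q)^m$. So the bracket is at most $C^mS\min(r/Q,Q/r)^{m/2}$.

If $r>\sigma_2$, then $\Psi(r)\ge N_2/2$, and the bracket is at most
$$2\Psi(r)e^{-cm\Psi(r)}\le C^mN_2^{-3m/4}\le C^mS(Q/\sigma_2)^{m/2}.$$
Both cases give the required integrand. ■

We now turn to the duels of Definition 2. By Lemma 2.1(b), inefficiency $y$ multiplies the error probability by about $y^{\beta m/2}$ at most, where $\beta<1$. The next lemma shows that such inefficiency is rare enough to compensate.

**LEMMA 4.3.** *Fix $y_0>1$ and $0<\gamma<1$. There are positive $C',\epsilon_0,m_0$, depending only on $y_0$ and $\gamma$, such that if $\epsilon\le\epsilon_0$ and $m\ge m_0$, the duel between $1$ and any $j$ satisfies*
$$\Pr[v>y]\le C'e^{m\epsilon^2}y^{-\gamma m/2}\qquad(1\le y\le y_0).$$
*The same holds for $\gamma=2$ if $N_2\ge N_0$, where $N_0\ge1$ depends only on $y_0$.*

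*Proof.* Condition on $D_j$, and let $\Pr_0$ be the law obtained by setting $\zeta=0$ in the proof of Lemma 3.1. In each of the $\nu=m-1$ coordinates orthogonal to $D_j$, the vector $((x_k-\zeta)/\sigma_k)_{k\ne1,j}$ has covariance $I+zz^\top$, with $\|z\|\le\epsilon$. Under $\Pr_0$ its covariance is $I$. The $q$th moment of the likelihood ratio under $\Pr_0$ is thus at most $(1-q\epsilon^2)^{-\nu/2}$. For $q\epsilon^2\le1/2$, Hölder's inequality gives
$$\Pr[v>y]\le e^{m\epsilon^2}\,{\Pr}_0[v>y]^{1-1/q}.$$
So it suffices to prove $\Pr_0[v>y]\le C'y^{-\gamma m/2}$ for every $\gamma<1$, and for $\gamma=4$ when $N_2$ is large.

Let $\alpha_k=Q_j^2/\sigma_k^2$; these numbers sum to $1$. Under $\Pr_0$ the weights are proportional to $\alpha_k/U_k$, with independent $U_k\sim\chi^2_\nu/\nu$. Hence
$$1-1/v=\min_\lambda\sum_k\alpha_k(1-\lambda/U_k)^2.\tag{4.1}$$
Call $k$ *light* if $\alpha_k\le\eta$, and *heavy* otherwise.

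*Light users.* Put $G_k=(1-1/U_k)^2$ and $X=\sum_{k\text{ light}}\alpha_kG_k$. The Chernoff bound $(ze^{1-z})^{\nu/2}$ for either tail of $U_k$ at $z$ gives $\Pr_0[G_k>t]\le2(1+t)^{-cm}$. Given $L>0$, choose $\eta$ so that $\ln(1+1/\eta)\ge2L/c$. For light $k$ and $t\le1/\alpha_k$, concavity gives $L\alpha_kt\le(c/2)\ln(1+t)$. So for $m\ge4/c$,
$$E_0e^{Lm\min(1,\alpha_kG_k)}\le1+2Lm\alpha_k\int_0^\infty(1+t)^{-cm/2}dt\le1+CL\alpha_k.$$
Multiplying over $k$ and applying Markov's inequality,
$${\Pr}_0[X\ge x]\le e^{CL-Lmx}\qquad(0\le x\le1).\tag{4.2}$$

Note that $1-1/y\ge(\ln y)/y_0$ and $\alpha_k\le1/(N_2-1)$. If $N_2\ge1+1/\eta$, all users are light, and (4.1) gives $1-1/v\le X$. Taking $L=2y_0$ settles the case $\gamma=4$.

*Heavy users.* Let $U_-$ and $U_+$ be the least and greatest among $1$ and the heavy $U_k$. Put
$$\Delta=\frac{U_+-U_-}{U_++U_-},\qquad\lambda=\frac{2U_+U_-}{U_++U_-}\le2.$$
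Then $|1-\lambda/z|\le\Delta$ for $z\in[U_-,U_+]$. For light $k$, it follows that $|1-\lambda/U_k|\le\Delta+2\sqrt{G_k}$. By (4.1) and Minkowski's inequality,
$$\sqrt{1-1/v}\le\Delta+2\sqrt X.$$
For independent $U,U'\sim\chi^2_\nu/\nu$ and $0\le s<1$,
$$E\exp\Big(\frac{\nu s}2\Big(\frac U{1+s}-\frac{U'}{1-s}\Big)\Big)=(1-s^2)^{\nu/2}.$$
By Jensen's inequality, replacing either variable by $1$ does not increase this expectation. A union bound over pairs gives $\Pr_0[\Delta>s]\le(1+1/\eta)^2(1-s^2)^{\nu/2}$.

Finally, let $s^2=1-1/y$, $\xi=(1-\gamma)/(2y_0)$, and $L=2y_0/\xi^2$. If $v>y$, then $X>\xi^2s^2/4$ or $\Delta>(1-\xi)s$. The first event has probability at most $C'y^{-m/2}$, by (4.2). For the second, $y-1\le y_0\ln y$ gives
$$1-(1-\xi)^2s^2\le\frac{1+2\xi(y-1)}y\le y^{-\gamma}.$$
Its probability is therefore at most $(1+1/\eta)^2\sqrt{y_0}\,y^{-\gamma m/2}$. ■

**LEMMA 4.4.** *For each $A\ge1$, the probability that some $j$ with $|D_j|\le2AQ$ defeats user $1$ is at most $C_A(H+\epsilon^2)$, where $C_A$ depends only on $A$.*

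*Proof.* Constants in this proof may depend on $A$. By (2.2), there is a constant $b\ge2$ such that
$$q_j:=\Pr[|D_j|\le2AQ]\le b^mN_j^{-m/2}\le4b^mp_j.$$
This proves the claim for bounded $m$. The claim is trivial if $\epsilon$ is bounded below. So assume that $m$ is large and $\epsilon$ is small.

Use Lemma 4.3 with $y_0=2b^4$, and put $N'=b^6N_0^3$. If $N_2\ge N_0$, take $\gamma=2$ and keep all $j$. Otherwise take $\gamma=1-1/N'$ and discard the $j$ with $N_j>N'$. By (2.1), the discarded $q_j$ sum to at most $N_0^{-m/2}\le4p_2$. In both cases $\gamma\ge1/2$, and every remaining $j$ satisfies
$$\beta_j:=\frac{a_j}{1+a_j}\le\gamma-\frac1{N'}.$$

Fix such a $j$, and let $v'=\max(1,ve^{-4\epsilon^2})$ and $a'=a_je^{-9\epsilon^2}$. Lemma 4.3 gives $\Pr[v'>y]\le C'y^{-\gamma m/2}$ for $1\le y\le b^4$. By Lemmas 3.1 and 2.1(b), the contribution of $j$ is at most
$$p(a')\,E\big[(v')^{\omega};\,v'\le b^4\big]+q_j\Pr[v'>b^4],\qquad \omega=\frac{\beta_jm+1}2.$$
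The expectation is at most $1+C'\omega/(\gamma m/2-\omega)$, which is $O(1)$ once $m\ge2N'$. The second term is at most $C'q_jb^{-m}=O(p_j)$. Lemma 2.1(c) gives $p(a')\le p_j+36\epsilon^2/N_j$. Summing over $j$ completes the proof. ■

**LEMMA 4.5.** *For suitable absolute constants $B$ and $A\ge1$, the Best Rater algorithm satisfies*
$$E|\hat x|\le C(\sigma_1+QH)\qquad\text{and}\qquad E\big[|\hat x|;\,|\hat x|>AN_2Q\big]\le CQ.$$

*Proof.* Apply Lemma 4.2 with $f=1$. For $B$ large, the probability that some $j\ge2$ has $r_j\ge r_*$ and $F(j)<F(1)-B$ is at most $S$.

Let $Y$ be the sum of $r_j$ over the shortlisted $j\ge2$ with $r_j\ge r_*$ and $r_j>AQ$. Shortlisted users have $F(j)\le F(1)+B$. So for $A$ large, Lemma 4.2 gives
$$EY\le e^{mB/2}C^mSQ\int_A^\infty z^{-m/2}dz\le2(Ce^{B/2}A^{-1/6})^mSQ\le SQ.$$
In particular, $\Pr[Y>0]\le S$. Also,
$$\Pr[\exists j\ge2:r_j<r_*]\le\sum_{j\ge2}Er_*^2\,Er_j^{-2}\le C\epsilon^2.$$

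Outside these three events, user $1$ is shortlisted, and every other shortlisted $j$ has $|D_j|\le2AQ$. By Lemma 4.4,
$$\Pr[\hat x\ne x_1]\le C\min(1,H+\epsilon^2)\le C(H+\epsilon).$$
The first claim follows from $|\hat x|\le r_*+Y+AQ\,\mathbf 1[\hat x\ne x_1]$.

If $|\hat x|>AN_2Q$, then $|\hat x|\le r_*$ or $|\hat x|\le Y$. So the second expectation is at most $Er_*^2/(AN_2Q)+EY$. This is $O(Q)$, since $\sigma_1^2\le N_2Q^2$. ■

When $\sigma_1$ is much larger than $Q$, no single user is good enough, and we must average. For $h>0$, define
$$w_k(\theta,h)=\frac{h^2}{h^2+|x_k-\theta|^2},\qquad W(\theta,h)=\sum_kw_k(\theta,h),\qquad\Phi_h(\theta)=\frac{\sum_kw_k(\theta,h)x_k}{W(\theta,h)}.$$

**DEFINITION 3. (ANNEALING)** *Starting from $(\theta_0,h_0)$, let $h_{t+1}=0.95h_t$. Let $\theta_{t+1}=\Phi_{h_t}(\theta_t)$ if this point is within $h_t$ of $\theta_t$, and let $\theta_{t+1}=\theta_t$ otherwise.*

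The total movement after step $t$ is at most $20h_t$. Let $\tau\le1/10$ be a small absolute constant. Call $h$ *good* if $|\theta|\le\tau h$ implies $|\Phi_h(\theta)|\le0.95\tau h$, and *bad* otherwise. A step at a good scale preserves the inequality $|\theta_t|\le\tau h_t$. Write $W(h)=W(0,h)$, which depends on the data only through the radii $r_k$.

**LEMMA 4.6.** *(a) If $|\theta|\le\tau h$, then $W(h)/2\le W(\theta,h)\le2W(h)$.*

*(b) Given the radii, each $h$ is bad with probability at most $C^me^{-cmW(h)}$.*

*(c) There is a variable $\Xi\ge0$ with $E\Xi=Q^2$ such that $1/W(h)\le1/N_2+\Xi/h^2$ for all $h$.*

*Proof.* Write $w_k=w_k(0,h)$, $W=W(h)$, and $u_k=x_k/\|x_k\|$. For $|\theta|\le\tau h$ we have $w_k(\theta,h)=w_k/(1-\xi_k)$, where
$$\xi_k=\frac{2\langle x_k,\theta\rangle/m-|\theta|^2}{h^2+r_k^2},\qquad|\xi_k|\le\frac{3|\theta|}{\sqrt{h^2+r_k^2}}\le3\tau.$$
This proves (a). Expanding $1/(1-\xi_k)$ gives
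$$\sum_kw_k(\theta,h)x_k=\sum_kw_kx_k+2\sum_k\frac{w_kr_k^2}{h^2+r_k^2}\langle u_k,\theta\rangle u_k+z,\qquad|z|\le\frac{CW|\theta|^2}h.$$
Suppose that
$$\Big\|\sum_kw_kr_ku_k\Big\|\le\tau^2hW\qquad\text{and}\qquad\sum_kw_ku_ku_k^\top\preceq0.45\,WI.\tag{4.3}$$
Then $|\Phi_h(\theta)|\le(1+3\tau)(0.9\tau+C\tau^2)h$, so $h$ is good if $\tau$ is small.

Given the radii, the $u_k$ are independent and uniform. Fix a unit vector $e$. Since $\sum_k w_k^2r_k^2\le h^2W$, the first bound in (2.3) gives
$$\Pr\Big[\sum_kw_kr_k\langle u_k,e\rangle>\tau^2hW/2\Big]\le \exp(-\tau^4mW/8).$$
The second bound, with $t=mw_k/20$, gives
$$\Pr\Big[\sum_kw_k\langle u_k,e\rangle^2>0.4W\Big]\le 0.9^{-W/2}\exp(-0.02mW)\le \exp(-0.002mW),$$
where we used $m\ge3$. A union bound over a $1/20$-net of the sphere yields (4.3) with the probability claimed in (b).

For (c), the Cauchy–Schwarz inequality gives
$$1=\Big(\sum_{k\ge2}N_k^{-1}\Big)^2\le W\sum_{k\ge2}N_k^{-2}(1+r_k^2/h^2).$$
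Take $\Xi=\sum_{k\ge2}N_k^{-2}r_k^2$. ■

**Algorithm** *(known list)*

*Input:* the rating vectors and the list $\sigma$.

1. Compute $\hat x$ with the Best Rater algorithm.
2. If $\sigma_1\le Q$, output $\hat x$.
3. Otherwise, anneal from $\theta_0=\hat x$ and $h_0=AN_2Q/\tau$, and output the first $\theta_t$ with $h_t\le Q$.

**THEOREM 4.1.** *For $n,m\ge3$ and every list $\sigma$, this algorithm has loss $O(P+QH)$.*

*Proof.* If $\sigma_1\le Q$, apply Lemma 4.5. Otherwise $P=\Theta(Q)$, and we must show that the loss is $O(Q)$.

When $|\hat x|>\tau h_0$, the error is at most $|\hat x|+20h_0\le C|\hat x|$. This event contributes $O(Q)$, by Lemma 4.5.

When $|\hat x|\le\tau h_0$, considering the first bad scale bounds the error by $Q+21\sum_{t:h_t>Q}h_t\mathbf 1[h_t\text{ is bad}]$. Since $\min(1,C^me^{-cmW})=O(1/W)$, Lemma 4.6 shows that $h_t$ is bad with probability $O(1/N_2+Q^2/h_t^2)$. The two resulting geometric sums total $O(h_0/N_2+Q)=O(Q)$. ■

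### 4.2 Lower bounds

We first reduce to algorithms that commute with translations. Add a user $0$ with standard deviation $s$, and replace $\mathcal A$ by
$$x_0+\mathcal A(x_1-x_0,\dots,x_n-x_0).$$
Conditioning on $x_0$ shows that the new algorithm has loss at most $\mathrm{Loss}(\mathcal A,\sigma)$, for every list and order. The extra user is never moved or changed in our arguments, and its effect on $P$, $Q$, and the $p_j$ vanishes as $s\to\infty$. We therefore suppress it in the notation.

Let $\bar x$ be the mean under the true weights, and let $d$ denote the differences between the rating vectors. Then $\bar x-\mu\sim N(0,P^2I)$ is independent of $d$. On the other hand, $\hat\mu-\bar x$ depends only on $d$ and the algorithm's coins. Symmetry of $\bar x-\mu$ and the triangle inequality give
$$E|\hat\mu-\mu|_1\ge\max\big\{P\sqrt{2/\pi},\ E|\hat\mu-\bar x|_1\big\}.\tag{4.4}$$

**THEOREM 4.2.** *For $n,m\ge3$ and every list $\sigma$, $\mathrm{OPT}(\sigma)=\Omega(P+QH)$.*

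*Proof.* By (4.4) and $H\le4$, it remains to prove a bound of $cQH$ when $\sigma_1<Q/2$. We will exchange user $1$ with each other user. Each exchange is charged to a separate part of the sample space, so that the resulting bounds add.

An *assignment* $\omega$ gives the indices $1,\dots,n$ to the input positions. Let $\omega^j$ exchange the indices $1$ and $j$. Under $\omega$, the density of $d$ is
$$f_\omega(d)\propto\exp\Big(-\frac{P^2}2\sum_{k<l}\frac{\|x_k-x_l\|^2}{\sigma_k^2\sigma_l^2}\Big),$$
with a normalizing constant that does not depend on $\omega$. Comparing exponents shows that $f_{\omega^j}>f_\omega$ exactly when $j$ defeats $1$ under the true weights. Call this event $\mathcal E_j$. Moreover,
$$\bar x_{\omega^j}-\bar x_\omega=P^2(\sigma_1^{-2}-\sigma_j^{-2})D_j,$$
and the coefficient of $D_j$ is at least $3/5$.

Fix $J\subseteq\{2,\dots,n\}$ and $\ell>0$. For $j\in J$, let $\mathcal B_j$ be the event that $|D_j|\le\ell$ and that every $x_k$ with $k\in J\setminus\{j\}$ is farther than $\ell$ from both $x_1$ and $x_j$. For a fixed assignment these events are disjoint. Also, $\mathcal B_j$ is the same set of inputs under $\omega$ and $\omega^j$. Average (4.4) over all assignments, pair $\omega$ with $\omega^j$ on $\mathcal B_j$, and apply the triangle inequality. This gives
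$$\mathrm{Loss}\ge\frac12\sum_{j\in J}\int_{\mathcal B_j}\min(f_\omega,f_{\omega^j})\,|\bar x_{\omega^j}-\bar x_\omega|_1\ge c\sum_{j\in J}E\big[|D_j|;\,\mathcal B_j\cap\mathcal E_j\big].\tag{4.5}$$
The integrals do not depend on $\omega$, and the last step uses rotation invariance.

Next we locate $|D_j|$ on $\mathcal E_j$. By Lemma 3.1, $\mathcal E_j$ contains the event $\{Z>\sqrt{a_j\chi^2}\}$, which has probability $p_j$. This event says that $Z>0$ and $V<1/(1+a_j)$, where $V=\chi^2/(\chi^2+Z^2)$. The sign of $Z$, the variable $V$, and the sum $\chi^2+Z^2$ are independent.

The density of $V$ is proportional to $z^{m/2-1}(1-z)^{-1/2}$, so $\Pr[V\le z/4]\le2^{-m}\Pr[V\le z]$ for $z\le1$. Also, $cm\le\chi^2+Z^2\le Cm$ with probability at least $3/4$. Finally, $Q^2\le\sigma_j^2/(1+a_j)\le4Q^2$. Hence there is an event $\mathcal G_j\subseteq\mathcal E_j$, of probability at least $p_j/2$, on which $cQ\le|D_j|\le CQ$. Take $\ell$ to be this upper bound.

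Let $J=\{j:N_j\ge N_*\}$, for a large constant $N_*$. On $\mathcal G_j\setminus\mathcal B_j$, both $x_j$ and another $x_k$ with $k\in J$ lie within $2\ell$ of $x_1$. Conditioning on $x_1$ and using (2.2) and (2.1),
$$\Pr[\mathcal G_j\setminus\mathcal B_j]\le C^mN_j^{-m/2}N_*^{-m/6}\le p_j/4.$$
So (4.5) gives $\mathrm{Loss}\ge cQ\sum_{j\in J}p_j$.

At most $N_*$ indices $j\ge2$ lie outside $J$, and each has $p_j\le p_2$. Applying (4.5) once more, with $J=\{2\}$, gives $\mathrm{Loss}\ge cQp_2$. Together the two bounds prove the theorem. ■

## 5 Unknown variances

An algorithm that lacks the list cannot test whether $\sigma_1\le Q$. We measure the cost of not knowing the list by
$$\mathrm{Price}(n,m,R)=\inf_{\mathcal A}\ \sup_{\sigma:\ \sigma_n/\sigma_1\le R}\ \frac{\mathrm{Loss}(\mathcal A,\sigma)}{\mathrm{OPT}(\sigma)}.$$

### 5.1 Algorithms

We use annealing to find a ball that very probably contains $\mu$, and we follow the selected user as far as this ball allows. A parameter $T$, with $T^2\ge1+(\ln n)/m$, controls the size of the ball. Let $M=e^{27T^2}$ and $K=C_2T^2$, where $C_2$ is a large absolute constant.

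**Algorithm** *(unknown list)*

*Input:* the rating vectors and the parameter $T$.

1. Compute $\hat x$ with the Best Rater algorithm.
2. Let $\delta$ be the shortest distance between two rating vectors, and let $\theta_0$ be one of these two vectors.
3. Let $h_0$ be the smallest number of the form $0.95^z$, $z\in\mathbb Z$, that is at least $M\delta/\tau$.
4. Anneal until the first $t$ with $W(\theta_t,h_t)<2K$.
5. Output the point of the ball $\{\theta:|\theta-\theta_t|\le h_t\}$ nearest to $\hat x$.

If $h\le\delta/(2\sqrt n)$, then $W(\theta,h)\le2$ for every $\theta$. So the annealing stops after $O(\log(nM))$ steps.

**LEMMA 5.1.** *For $n,m\ge3$, $T^2\ge1+(\ln n)/m$, and every list $\sigma$, this algorithm has loss*
$$O\big(\min(\sigma_1,TQ)+QH+Qe^{-mT^2}\big).$$

*Proof.* The output is always within $CM\delta$ of $\theta_0$. Since $\delta\le|x_1-x_2|$, we have $(E\delta^3)^{1/3}\le C\sigma_2\le C\sqrt n\,Q$. Note also that $n\le e^{mT^2}$. We first dispose of two unlikely events.

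*The starting point is too far away.* Let $\Lambda=\max_{k\ne l}r_k/|x_k-x_l|$, so that $|\theta_0|\le\Lambda\delta$. If $\phi$ is the angle between $x_k$ and $x_l$, then $|x_k-x_l|\ge r_k\sin\phi$. The law of $\sin^2\phi$ is $\mathrm{Beta}((m-1)/2,1/2)$, so $\Pr[\sin\phi\le s]\le s^{m-1}$. Hence $\Pr[\Lambda>z]\le n^2z^{1-m}$, and
$$E[\Lambda^{3/2};\Lambda>M]\le4n^2M^{5/2-m}\le4n^2M^{-m/6}.$$
When $\Lambda>M$, the error is at most $C\Lambda\delta$. By Hölder's inequality, this event contributes at most $Cn^{11/6}M^{-m/9}Q=O(Qe^{-mT^2})$.

*A relevant scale is bad.* Let $r'$ be the second smallest radius. Call $h$ *relevant* if it is a power of $0.95$, $h\le3Mr'/\tau$, and $W(h)\ge K$. Since $W(h)\le1+n(h/r')^2$, relevant scales are at least $r'/\sqrt n$. There are thus $O(mT^2)$ of them, and they are determined by the radii. By Lemma 4.6(b), some relevant scale is bad with probability at most $C^mT^2e^{-cmK}$. When this happens and $\Lambda\le M$, the error is at most $CM\delta$. By the Cauchy–Schwarz inequality, the contribution is $O(Qe^{-mT^2})$ if $C_2$ is large.

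Now suppose that neither event occurs. Then $|\theta_0|\le\tau h_0$. Also $h_0\le3Mr'/\tau$, because $\delta\le2r'$. If $|\theta_s|\le\tau h_s$ and the algorithm does not stop at step $s$, then $W(h_s)\ge K$ by Lemma 4.6(a). So $h_s$ is relevant, and therefore good. By induction, the final step satisfies $|\theta_t|\le\tau h_t$. The final ball thus contains $\mu$, and $W(h_t)<4K$.

Projection onto a ball containing $\mu$ does not increase the distance to $\mu$. So the error is at most $\min(|\hat x|,2h_t)$. The first term has mean $O(\sigma_1+QH)$, which suffices if $\sigma_1^2\le8KQ^2$. Otherwise $N_2>8K$, and Lemma 4.6(c) gives $h_t^2\le8K\Xi$. The second term then contributes $O(\sqrt K\,Q)=O(TQ)$. ■

### 5.2 Lower bounds

A nearly perfect user disagrees with the crowd by $tQ$ with probability at least $e^{-O(mt^2)}$. A user with standard deviation $tQ$ does so routinely. The algorithm should follow the first user and ignore the second, but it sees the same data in both cases.

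**LEMMA 5.2.** *There are absolute constants $c_3,C_3>0$ with the following property. Let $\sigma_1\le Q$ and $t\ge2$, and obtain $\sigma'$ from $\sigma$ by replacing $\sigma_1$ with $tQ$. If $\mathrm{Loss}(\mathcal A,\sigma')\le c_3tQ$, then*
$$\mathrm{Loss}(\mathcal A,\sigma)\ge Qe^{-C_3mt^2}.$$

*Proof.* Apply the reduction of Section 4.2, and present the users in the same order for both lists. Let $y$ be the mean of all users except user $1$, under the true weights, and let $Y=x_1-y$.

The differences $d$ are equivalent to $Y$ together with the differences among the other users. The latter are independent of $Y$ and have the same law for both lists. The law of $Y$ is $N(0,(1+\epsilon^2)Q^2I)$ under $\sigma$, and $N(0,(1+t^2)Q^2I)$ under $\sigma'$. The true weighted means for the two lists are
$$\bar x=y+\frac Y{1+\epsilon^2},\qquad\bar x'=y+\frac Y{1+t^2}.$$
Hence $|\bar x-\bar x'|_1\ge|Y|_1/4$.

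Under $\sigma'$, we have $ctQ\le|Y|_1\le|Y|\le CtQ$ with probability at least $3/4$. By (4.4) and Markov's inequality, $|\hat\mu-\bar x'|_1\le4c_3tQ$ with probability at least $3/4$. If $c_3$ is small, then $|\hat\mu-\bar x|_1\ge ctQ/8$ on the intersection of these events.

The intersection is determined by $d$ and the algorithm's coins. On it, the density of $d$ under $\sigma$ is at least $\exp(-m|Y|^2/2Q^2)\ge e^{-Cmt^2}$ times its density under $\sigma'$. So it has probability at least $e^{-Cmt^2}/2$ under $\sigma$, and (4.4) completes the proof. ■

**COROLLARY 5.1.** *Let $n,m\ge3$ and $T\ge1$. If $\mathrm{Loss}(\mathcal A,\sigma)\le TQ(\sigma)$ for all lists $\sigma$, then $\mathrm{Loss}(\mathcal A,\sigma)\ge Q(\sigma)e^{-CmT^2}$ for all lists $\sigma$.*

*Proof.* If $\sigma_1>Q$ or $N_2<2$, Theorem 4.2 and Lemma 2.1(a) give loss at least $c2^{-m/2}Q$. Otherwise $Q(\sigma')^{-2}\ge Q^{-2}-\sigma_2^{-2}\ge Q^{-2}/2$ for every $t$. Apply Lemma 5.2 with $t=\max(2,\sqrt2\,T/c_3)$. ■

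We can now determine the price. The lower bound needs only lists in which all users but one have variance $1$.

**THEOREM 5.1.** *For $n,m\ge3$ and $n\le R\le\infty$, with absolute constants,*
$$\mathrm{Price}(n,m,R)=\Theta\Big(1+\sqrt{\min\{\ln n,\ (\ln R)/m\}}\Big).$$

*Proof.* Let $\Gamma=\min(R,n^m)$ and $T^2=1+(\ln\Gamma)/m$. We must show that the price is $\Theta(T)$.

For the upper bound, use Lemma 5.1, which applies because $\Gamma\ge n$. We have $\min(\sigma_1,TQ)=O(TP)$. Also $Q/R\le\min(\sigma_1,Q)$ and $n^{-m}\le N_2^{-m/2}\le4H$. Hence
$$Qe^{-mT^2}\le Q/\Gamma=O(P+QH).$$
By Theorem 4.2, the loss is $O(T\cdot\mathrm{OPT}(\sigma))$.

For the lower bound, the price is at least $1$, so we may assume $n\ge2^{12}$. Take
$$\sigma=(1/\Gamma,1,\dots,1),\qquad Q=(n-1)^{-1/2}.$$
This list has ratio at most $R$, and $\sigma_1\le Q$. Theorem 4.1 and Lemma 2.1(a) give
$$\mathrm{OPT}(\sigma)\le CQ\Big(\frac{\sqrt n}\Gamma+n(4/n)^{m/2}\Big)\le CQ\big(\Gamma^{-1/2}+n^{-m/12}\big)\le CQ\,\Gamma^{-1/12}.$$

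Suppose that $\mathcal A$ has competitive ratio $\lambda\ge1$, and let $t=C_4\lambda$ for a large constant $C_4$. If $tQ>1$, then $\lambda\ge c\sqrt n$, and we are done. Otherwise the list $\sigma'=(tQ,1,\dots,1)$ has ratio at most $R$, and $\mathrm{OPT}(\sigma')\le CQ$ by Theorem 4.1. Thus $\mathrm{Loss}(\mathcal A,\sigma')\le C\lambda Q\le c_3tQ$. Lemma 5.2 now gives
$$Qe^{-Cm\lambda^2}\le\mathrm{Loss}(\mathcal A,\sigma)\le C\lambda Q\,\Gamma^{-1/12}.$$
Taking logarithms, $\lambda^2\ge c(\ln\Gamma)/m$. ■
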